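# No critical slowing down of single neurons in noisy mean-field integrate-and-fire networks with bounded activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been debated whether a random network of spiking neurons passes through a critical point as its synapses are strengthened. We use the fluctuation-dissipation relation to decide this within the self-consistent Gaussian mean-field theory, for integrate-and-fire (IF) neurons with a leak, a hard threshold, and no absolute refractory period. At every coupling strength $g$, the single-neuron trial-to-trial correlations of a solution with bounded activity decay exponentially, and stationary solutions keep a positive distance from the instability $g^2\langle|\chi(\omega)|^2\rangle=1$. We prove this i) for time-dependent states with filtered synapses and external white noise; ii) for stationary states with pulse coupling and external white noise; iii) without external noise, for stationary states of pulse-coupled leaky IF neurons whose spike-train spectrum is bounded away from zero. For saturating synapses in case i), the decay carries over to networks with independent random weights, in the limit of large size at fixed times.

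---

Close to a continuous phase transition, fluctuations become slow and the response becomes large. A relation between the two can also forbid a transition, if the critical response would require more fluctuations than the system has. The Mermin–Wagner theorem is the best-known example [1].

Noiseless random networks of rate units do have a critical point, at which the correlation time diverges [2]. For networks of spiking neurons [3] the matter is disputed. Ostojic linked the slow fluctuations seen at strong coupling to an analogous instability [4], but Engelken et al. found no critical slowing down in simulations [5]. Wieland et al. obtained a sharp transition for perfect integrators and a smoothed one for leaky neurons [6]. Analyses around the limit of slow synapses predict a crossover [7,8]. For noisy spin and rate models, absence of freezing and finite correlation times have been derived from largely explicit mean-field equations [9–11]. The mean-field theory of IF networks, however, contains an unsolved first-passage problem with colored noise, and it has been treated numerically or approximately [12–14].

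This theory describes a representative neuron,

$$\dot v=f(v)-I_{\rm ad}(t)+h(t)+\eta(t)-\Delta\,x(t).\tag{1}$$

Here $x(t)=\sum_i\delta(t-t_i)$ is the spike train. The last term resets the voltage from the threshold $v_T$ to $v_R=v_T-\Delta$. We assume that $f(v)+v$ is bounded and Lipschitz for $v\le v_T$, which includes the leaky IF (LIF) model $f=\mu-v$ and the exponential IF model. The adaptation current $I_{\rm ad}$ is any bounded measurable function of the spike pattern in the last $\tau_a$ time units.

The input $h$ is the same in every trial but may vary randomly between neurons. It comprises stimuli, mean recurrent input, and quenched heterogeneity. The noise $\eta$ is Gaussian, has zero mean, and is independent of $h$. We write $\langle\cdot\rangle_h$ for averages at fixed $h$ and $\langle\cdot\rangle$ for full averages.

The neuron's output $y$ is either $x$ itself (*pulse coupling*) or *filtered*. A filtered output is a time-invariant measurable functional of the spike train that vanishes if there are no spikes and obeys

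$$|y(t)-y'(t)|\le c_s\sum_{t_i\le t}e^{-(t-t_i)/\tau_s},\tag{2}$$

where the sum runs over spikes present in only one of the two trains. Exponential, delayed, and saturating synapses are of this type. So is the spike count $n(t)$ in $(t-1,t]$.

For a test function $u$ with $L^2$ norm $\|u\|$, let $y(u)=\int uy\,dt$, $C[u]=\langle|\eta(u)|^2\rangle$, and $\Gamma[u]=\langle{\rm Var}(y(u)|h)\rangle$. Self-consistency of input and output fluctuations means

$$C[u]=2D\|u\|^2+g^2\,\Gamma[u],\tag{3}$$

where $D$ is the intensity of the external white noise. The equations that determine $h$ depend on the architecture and will not be needed.

We admit two kinds of solutions:

- Solutions on $t\ge0$ start without earlier spikes from a voltage $v(0)$, with $(h,v(0))$ independent of $\eta$.
- Solutions on the whole time axis have tight voltages and are causal: given $h$ and $\eta$, the law of the past of $v$ does not depend on the future of $\eta$.

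A solution of the second kind is *stationary* if $h$ is constant in time and $(v,\eta)$ is stationary given $h$. A solution has *bounded activity* if

$$\langle h(t)^4\rangle\le M,\qquad\langle n(t)^2\rangle\le M\qquad\text{for all }t,\tag{4}$$

and, for the first kind, $\langle v(0)^4\rangle\le M$. If $y$ is bounded, the condition on $n$ can be dropped.

**Theorem.** *Consider a solution of Eqs. (1) and (3) with bounded activity in one of the following cases.*

*(A) The output is filtered and $D>0$.*

*(B) $y=x$, the solution is stationary, and $D>0$.*

*(C) $y=x$, the solution is stationary, $D=0$, $f=\mu-v$, $I_{\rm ad}=0$, and $\Gamma[u]\ge S_{\min}\|u\|^2$ for some $S_{\min}>0$ (the spike-train spectrum is at least $S_{\min}$).*

*Then, for all $t,t'$,*

$$\big\langle|{\rm Cov}(n(t),n(t')\,|\,h)|\big\rangle\le c\,e^{-|t-t'|/\tau_*},\tag{5}$$

*and in case (A) the same holds for $y$. If the solution is stationary, the susceptibility $\chi(\omega;h)$ of $y$ obeys*

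$$g^2\langle|\chi(\omega;h)|^2\rangle\le1-\varepsilon\quad\text{for almost all }\omega.\tag{6}$$

*The constants $c,\tau_*<\infty$ and $\varepsilon>0$ depend only on the model parameters, $M$, and $S_{\min}$. They are uniform for $g$ in compact subsets of $(0,\infty)$.*

No decay of correlations is assumed. Equation (5) excludes a diverging correlation time, frozen trial-to-trial differences, and aging. In case (A) it also holds during collective oscillations and under arbitrary bounded stimuli.

Our starting point is Lindner's fluctuation-dissipation relation (FDR) [15]. It rests on the fact that the correlation of the spike train with Gaussian noise is an exact response function (the Furutsu–Novikov theorem [16]), and Ref. [15] suggests using this in mean-field theories. For a stationary solution without spectral lines, it splits the output spectrum into a coherent part $\langle|\chi|^2\rangle S_{\eta\eta}$ and a remainder $S_{\rm inc}\ge0$. Then Eq. (3) reads

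$$S_{\eta\eta}(\omega)=\frac{2D+g^2S_{\rm inc}(\omega)}{1-g^2\langle|\chi(\omega)|^2\rangle}.\tag{7}$$

If $\chi$ is smooth and the numerator is bounded below, a zero of the denominator makes the variance infinite. This sum-rule argument goes back to work on asymmetric spin glasses [9,10].

Turning it into a proof takes four steps: i) the neuron forgets its state at a rate independent of its input; ii) leaky spike generation alone keeps the numerator positive; iii) the sum rule has a version without stationarity; iv) the resulting stability margin forces all correlations to decay. Below, $c$ and $\gamma$ are positive constants with the dependence stated in the Theorem, and they may change from line to line.

*Memory of a single neuron.—* Let $u_k$ be the restriction of $u$ to $[k,k+1)$, and put $|u|_1=\sum_k\|u_k\|$. Test functions have $|u|_1<\infty$. With $\sigma^2=2D$ in cases (A) and (B) and $\sigma^2=g^2S_{\min}$ in case (C),

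$$\sigma^2\|u\|^2\le C[u]\le c\,|u|_1^2.\tag{8}$$

For filtered output, the upper bound follows from Eqs. (2) and (4), or from boundedness of $y$. For pulse coupling, take $u$ supported in $[t,t+1]$ and let $\nu$ count the spikes in $[t-1,t+1]$. Stationarity and the Cauchy–Schwarz inequality give

$$\langle|x(u)|^2\rangle=\int_0^1\Big\langle\Big|\sum_iu(t_i+U)\Big|^2\Big\rangle dU\le\langle\nu^2\rangle\|u\|^2.\tag{9}$$

By Eq. (8) we can write $\eta=\zeta+\sigma\xi$, with unit white noise $\xi$ and an independent Gaussian noise $\zeta$ whose integral is continuous. We make this splitting independently of $(h,v)$ given $\eta$. At fixed $h$ and $\zeta$, the neuron is then a Markov process driven by $\xi$. Its *state* is the voltage together with the spikes of the last $\tau_a$ time units.

**Lemma 1.** *Fix an input $h+\zeta$ with continuous integral. Two neurons with this input and initial voltages $v,v'$ can be coupled so that their states differ after a time $\ell$ with probability at most $c(1+|v-v'|)e^{-\gamma\ell}$. The constants do not depend on the input.*

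*Proof.* Put $\ell_0=3+\tau_a$ and $d=v-v'$. The common input cancels in $d$. Only the neuron with the higher voltage can fire, so a jump of $d$ either reduces $|d|$ without changing its sign or ends in $[-\Delta,\Delta]$. Integrate the leak from the last time at which $|d|\le\Delta$, or from time zero if there is none. Under any coupling of the two white noises this gives

$$\langle|d(\ell_0)|\rangle\le(|d(0)|+K)/4\tag{10}$$

with a constant $K$.

We next show that for $|d(0)|\le K$ the states at time $\ell_0$ can be made equal with probability $p>0$. The unwrapped voltage $\theta=v+\Delta\times(\text{number of spikes})$ is continuous. It determines $v$, because the number of spikes is $\lfloor(m-v_R)/\Delta\rfloor$, where $m(t)=\max(v_R,\max_{[0,t]}\theta)$.

Let $\theta^*$ and $m^*$ belong to the first neuron, and let $\psi$ be an adapted control with $|\psi|,|\dot\psi|\le c$. The voltages belonging to $\theta^*+\psi$ and $\theta^*$ differ by a bounded amount. Hence $\theta^*+\psi$ solves the equation of a neuron with initial voltage $v+\psi(0)$ and any given spike history, up to an extra drift bounded independently of the input. If $\theta$ is the true path of that neuron, Girsanov's theorem and the Cauchy–Schwarz inequality give

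$${\rm Prob}(\theta^*+\psi\in B)^2\le c\,{\rm Prob}(\theta\in B)\tag{11}$$

for every measurable set $B$ of paths.

Now take the paths $\theta^*$ and $\theta^*+(v'-v)(1-t)_+$. They coincide after time 1, and their values of $m(1)$ lie within $K$ of $m^*(1)$. Let $E$ be the event $\max_{[2,3]}\theta^*\ge m^*(1)-K$. There are two ways to continue.

- Raise both paths linearly by $2K$ during $[1,2]$. On $E$, their running maxima agree at time 3, and so do their voltages.
- During $[2,3]$, linearly lower the path with the higher voltage at time 2 by the voltage difference at that time. Off $E$, neither path produces a spike in $[2,3]$, so the voltages agree at time 3.

Keep the controls constant afterwards. One of the two choices yields equal states at time $\ell_0$ with probability at least $1/2$. For any set of states, the common state therefore lies in this set with probability at least $1/4$, or in its complement with probability at least $1/4$. By Eq. (11), the true laws have total variation distance at most $1-p$, with $p=1/(16c)$.

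Finally, couple the states maximally at multiples of $\ell_0$, and keep them together once they agree. Following Ref. [17], assign the cost $1+2p|d|/K$ to unequal states and zero to equal states. By Eq. (10), each step multiplies the mean cost by at most $1-p/2$ if $|d|\le K$, and by at most $(1+p)/(1+2p)$ otherwise. ∎

*FDR for time-dependent states.—* Define an $h$-dependent linear operator $A$ by

$$\int (Au)\,w\,dt=\frac g\sigma\,\langle y(u)\,\xi(w)\rangle_h.\tag{12}$$

By the Cameron–Martin formula, this is $g$ times the linear response of $\langle y(u)\rangle_h$ to a stimulus $w$. By causality, $Au$ vanishes after the support of $u$. In a stationary state, $A$ is a Fourier multiplier of modulus $g|\chi(\omega;h)|$.

We compare the neuron with a copy that has the same input but is restarted from $v_R$, without earlier spikes, at time $a+U$. Here $U$ is an independent variable, uniform on $[0,1]$ and the same for all $a$. Quantities of this copy carry the index $a$. Let $\mathcal G_a$ be generated by $h,\zeta,U$ and by $\xi,v$ up to time $a$. Write $\|Z\|_P=\langle|Z|^2\rangle^{1/2}$ and

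$$\epsilon_a(u)=\sum_ke^{-\gamma(k-a)_+}\|u_k\|.$$

**Lemma 2.** *For sufficiently small $\gamma$, we have $\|y(u)\|_P+\|y_a(u)\|_P\le c|u|_1$ and*

$$\|\langle y(u)-y_a(u)\,|\,\mathcal G_a\rangle\|_P\le c\,\epsilon_a(u),\tag{13}$$

$$|\Gamma[u]-\Gamma_a[u]|\le c\,|u|_1\,\epsilon_a(u),\tag{14}$$

$$\langle\|(Au_k)_j\|^2\rangle^{1/2}\le c\,e^{-\gamma(k-j)}\|u_k\|\quad(j\le k),\tag{15}$$

$$\langle|Au-A_au|_1^2\rangle^{1/2}\le c\,\epsilon_a(u).\tag{16}$$

*For a filtered observable $o$, the norms $\|o(t)\|_P$ and $\|o_a(t)\|_P$ are bounded, and $\|\langle o(t)-o_a(t)|\mathcal G_a\rangle\|_P\le ce^{-\gamma(t-a)}$.*

*Proof.* Integrating Eq. (1) from a time $t_0$ gives $v=V-\Delta\kappa$, where

$$\kappa(t)=\sum_{t_0<t_i\le t}e^{t_i-t},\qquad V(t)=e^{t_0-t}v(t_0)+\int_{t_0}^te^{s-t}\big(f(v)+v-I_{\rm ad}+h+\eta\big)ds.$$

Just after a spike $\Delta\kappa=V-v_R$, so $\Delta\kappa(t)\le\sup_{t_0\le s\le t}e^{s-t}|V(s)-v_R|$. By Eqs. (4) and (8) and Kolmogorov's criterion, the supremum of the integral over any unit interval has a bounded fourth moment. Hence voltages, counts, and filtered observables have bounded fourth moments, for the original and for all copies. On the whole time axis we let $t_0\to-\infty$, using tightness and Fatou's lemma. The bound on $\|y(u)\|_P+\|y_a(u)\|_P$ follows, for pulse coupling as in Eq. (9).

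Let $t\ge a+4$ and $a_1=(a+t)/2$. Given the history up to $a+U$, couple original and copy by Lemma 1 until $a_1+U$, and give them the same white noise afterwards. Outside an event $F$ of probability at most $ce^{-\gamma(t-a)}$, all later spikes coincide. For $u$ supported in a unit interval after $t$, the coupled outputs therefore obey

$$\|y(u)-y_a(u)\|_P\le c\,e^{-\gamma(t-a)}\|u\|.\tag{17}$$

For filtered observables this follows, even pointwise in time, from Eq. (2) and the fourth moments. For pulse coupling, the coupled system is the shift by $U$ of the one with $U=0$. The computation (9) then gives the squared bound $\langle1_F\nu^2\rangle\|u\|^2$, where $\nu$ counts the spikes of both neurons. Equation (17) also holds with an earlier copy in place of the original.

The coupling preserves conditional laws given $\mathcal G_a$, which proves Eq. (13) and the claim for $o$. Applying it with $t=\min(j,k)$ to the covariance of $y(u_j)$ and $y(u_k)$ proves Eq. (14). Terms with $t<a+4$ are covered by the moment bounds.

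The variable $\langle y_{j+1}(u_k)|\mathcal G_{j+1}\rangle$ depends only on $h,\zeta,U$, so it is uncorrelated with $\xi$ at fixed $h$. Thus Eqs. (12) and (13) and Bessel's inequality give Eq. (15), and likewise for $A_a$.

For Eq. (16), take $t=k$ and split $(A-A_a)u_k$ at time $a_1+1$. The earlier part is exponentially small in $k-a$ by Eq. (15). The later part is exponentially small by Eq. (17), because there the two white noises agree. It covers $O(k-a)$ unit intervals, a factor that we absorb by reducing $\gamma$. ∎

Let $u$ vanish after time $T$, and put $Y=g\,(y_a(u)-\langle y_a(u)\rangle_h)$. At fixed $h$, this is a function of $U$ and of $\eta$ on $[a,T]$. By Eq. (8), its orthogonal projection on the linear functionals of $(\zeta,\xi)$ is $\eta(w)$ for some $w\in L^2[a,T]$. Correlating with $\xi$ shows that $w=A_au$, which is the Furutsu–Novikov theorem. Hence

$$Y=\eta(A_au)+Y_2,\qquad g^2\Gamma_a[u]=\langle C[A_au]\rangle+\|Y_2\|_P^2.\tag{18}$$

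On $t\ge0$ the same argument applies to the original neuron. On the whole axis we let $a\to-\infty$ and use Lemma 2. With Eq. (3) we obtain the time-dependent form of Eq. (7),

$$C[u]=\langle C[Au]\rangle+2D\|u\|^2+\rho[u],\qquad\rho[u]\ge0,\tag{19}$$

where on the whole axis $\rho[u]=\lim_{a\to-\infty}\|Y_2\|_P^2$. Dropping $\rho$ gives a fluctuation-response inequality akin to that of Ref. [18]. We need the strict version

$$C[u]\ge\langle C[Au]\rangle+\delta\|u\|^2,\qquad\delta>0.\tag{20}$$

In cases (A) and (B) it holds with $\delta=2D$.

*LIF model without external noise.—* For $D=0$, the last term in Eq. (20) has to come from spike generation itself. The leak is essential here: the long-time spike count of a perfect integrator is linear in its input.

**Lemma 3.** *In case (C), $\rho[u]\ge\delta\|u\|^2$ with $\delta>0$.*

*Proof.* It suffices to treat $u=e^{i\omega t}1_{[0,4k]}$, uniformly in $\omega$ and $k$. Indeed, $\rho$ is translation invariant, and $\rho[u]/\|u\|^2$ is then a Fejér mean of its spectral measure. These means converge vaguely to that measure as $k\to\infty$.

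Consider a copy with $a\le-3$. Condition on $h,\zeta,U$, on the history before time 0, and on the voltages at multiples of 4. The blocks of length 4 are then independent. Up to a constant, $Y_2/g$ is a sum over blocks of terms

$$G=\sum_ie^{i\omega t_i}-\xi(w),$$

where the spikes and the fixed function $w$ are restricted to the block. We must bound the mean conditional variance of one such term from below, uniformly in $\omega$ and $w$. Take the block to be $[0,4]$.

The voltage without threshold is $V=V^0+\sigma\int_0^te^{s-t}\xi\,ds$, where $V^0$ is determined by $v(0),h,\zeta$. The true voltage is $v=V-\Delta\sum_{0<t_i\le t}e^{t_i-t}$. Starting this representation one time unit earlier shows that $v(0)$ is at most a tight variable plus an independent nondegenerate Gaussian one. So $v(0)\le v_T-1$ has probability at least some $p_0>0$. By tightness, with probability at least $p_0/2$ this holds and $V^0$ also lies in a fixed compact set of continuous paths. Fix such a $V^0$.

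Put $\beta=\min(\Delta e^{-4},1/2)$ and $T_j=[j-0.1,j+0.1]$. Consider three events, on none of which the neuron fires:

- $E_0$: $V<v_T-\beta$ throughout the block.
- $E_j$, for $j=1,2$: $V<v_T-\beta$ outside the interior of $T_j$, and $v_T-\beta<\max_{T_j}V<v_T$.

These are nonempty open sets of noise paths. By compactness, each has probability at least some $p_1>0$.

We now shift the noise. First add to $V$ a fixed Lipschitz bump with values in $[0,\beta]$, equal to $\beta$ on $[0.5,2.5]$ and zero at time 0 and on $[3,4]$. On $E_0$ there is still no spike. On $E_j$ there is exactly one, at a time $t_j\in T_j$. If a first spike has occurred at $t_j<3$, also add the ramp $\Delta e^{t_j-4}(t-3)_+$. On $E_j$ this restores the original value of $v(4)$ and creates no further spike.

Thus $G$ changes by $-c_1$ on $E_0$ and by $e^{i\omega t_j}-c_1-c_2e^{t_j}$ on $E_j$, where $c_1,c_2$ depend on $w$ but not on the path.

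Let $B$ be the event $|G-\langle G|v(4)\rangle|>1/20$. The shift of the noise is adapted and bounded. As in Eq. (11), the shifted path lies in $B$ with probability at most $c\,{\rm Prob}(B)^{1/2}$. If ${\rm Prob}(B)$ were below a suitable constant $p_2>0$, each of the three events would contain a path that lies outside $B$ both before and after the shift. This would give

$$|c_1|\le0.1,\qquad0.8\le|c_2|e^{t_j}\le1.2\quad(j=1,2),$$

which contradicts $e^{t_2-t_1}\ge e^{0.8}>2$. Each block therefore contributes a mean conditional variance of at least $p_0p_2/800$. ∎

*Sum rule and distance from the instability.—* From now on the three cases are treated together. In a power $A^k$, each factor is taken with an independent copy of $h$.

**Lemma 4.** *There are constants $\Lambda<\infty$ and $0<\alpha<\gamma$ such that*

$$\sum_{k\ge0}\langle\|A^ku\|^2\rangle\le\Lambda\|u\|^2,\qquad\sum_{k\ge0}\langle\|e^{-\alpha t}A^ku\|^2\rangle\le c\,\|e^{-\alpha t}u\|^2.\tag{21}$$

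*Proof.* By Eq. (15), $A$ is bounded in mean square for both $\|\cdot\|$ and $|\cdot|_1$. Let $e_\omega$ denote multiplication by $e^{i\omega t}$, and put $q_\omega(u)=Ae_\omega u-e_\omega Au$. Using causality in the second identity, we have

$$e_\omega u=\frac{i\omega}{1-e^{-i\omega}}\int e^{i\omega\tau}1_{[\tau,\tau+1)}u\,d\tau,\qquad q_\omega(u)=i\omega\int e^{i\omega\tau}\,1_{t\le\tau}A\,1_{t>\tau}u\,d\tau.$$

By Eq. (15), the root-mean-square $|\cdot|_1$ norm of the second integrand is at most $c\sum_{k>\tau-1}e^{-\gamma(k-\tau)}\|u_k\|$. Plancherel's theorem in $\tau$ and Eq. (8) give the sum rules

$$\int_0^1C[e_\omega u]\,d\omega\le c\|u\|^2,\qquad\int_0^1\frac{\langle C[q_\omega(u)]\rangle}{\omega^2}\,d\omega\le c\|u\|^2.\tag{22}$$

Equation (20), applied to $e_\omega u$, yields

$$\delta\|u\|^2\le C[e_\omega u]-\langle C[e_\omega Au]\rangle+2\Big\langle\sqrt{C[e_\omega Au]\,C[q_\omega(u)]}\Big\rangle.$$

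Replace $u$ by $A^ku$, average, and sum over $k<m$. The first two terms on the right telescope. Divide by $\omega$ and integrate over $[\omega_0,1]$. With $Z_m(u)=\sum_{k<m}\langle\|A^ku\|^2\rangle$, Eq. (22) and the Cauchy–Schwarz inequality give

$$\delta\,Z_m(u)\ln(1/\omega_0)\le c\,\|u\|^2/\omega_0+c\,Z_m(u).$$

Choosing $\omega_0$ with $\delta\ln(1/\omega_0)=2c$ proves the first bound.

For $Z=Z_\infty$ we now have $\langle Z(Au)\rangle=Z(u)-\|u\|^2\le(1-1/\Lambda)Z(u)$. Hence $\langle\|A^ku\|^2\rangle\le\Lambda(1-1/\Lambda)^k\|u\|^2$, and a fixed power of $A$ has mean-square norm at most $1/4$. By Eq. (15), $e^{-\alpha t}Ae^{\alpha t}-A$ has mean-square norm $O(\alpha)$. For small $\alpha$, the same power of $e^{-\alpha t}Ae^{\alpha t}$ thus has norm at most $1/2$. This Combes–Thomas argument [19] proves the second bound. ∎

In a stationary state, the first bound says that $\sum_k(g^2\langle|\chi|^2\rangle)^k\le\Lambda$ almost everywhere. This proves Eq. (6) with $\varepsilon=1/\Lambda$.

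*Decay of correlations.—* Linear stability alone does not exclude a slow component of finite amplitude. We exclude it by showing that the predictability of the input is squared, up to a small error, each time we move further from the observed past.

Fix times $b<T$ with $L=T-b$ large. Test functions are now real and vanish after $T$. Let $\Pi$ be the conditional expectation given $h$ and $\eta$ up to time $b$. For $b\le a<T$ define

$$P[u]=\|\Pi\eta(u)\|_P^2,\qquad z(a)=\sup_{{\rm supp}\,u\subset[a,T]}P[u]/C[u].$$

The function $z$ is nonincreasing. The future of $\xi$ cannot be predicted, so Eq. (8) gives

$$z(b)\le1-\lambda,\qquad\lambda=1/(cL).\tag{23}$$

**Lemma 5.** *For $b\le a\le a+\ell<T$, we have $z(a+\ell)\le z(a)^2+c\sqrt L\,e^{-\alpha\ell}$.*

*Proof.* Write $z=z(a)$. We use the standard fact behind Gebelein's inequality [20]: conditioning on a Gaussian subspace acts on the $k$th Wiener chaos as the $k$th tensor power of the orthogonal projection. Hence $\Pi$ preserves the order of a chaos. On the $k$th chaos of $\eta$ restricted to $[a,T]$, it has norm at most $z^{k/2}$. After averaging over $U$, the remainder $Y_2$ in Eq. (18) contains only orders $k\ge2$. Therefore

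$$\|\Pi Y\|_P^2\le\langle P[A_au]\rangle+z^2\|Y_2\|_P^2.\tag{24}$$

Self-consistency relates the left side to the input. We have $P[u]^{1/2}=\sup_w\langle\eta(u)\eta(w)\rangle$, where $w$ is supported before $b$ and $C[w]=1$. Put $Y'=g\,(y(w)-\langle y(w)\rangle_h)$. By Eq. (3), $\|Y'\|_P\le1$ and

$$\langle\eta(u)\eta(w)\rangle=2D\int uw\,dt+g\langle y(u)Y'\rangle.$$

The first term is $O(\epsilon_a(u))$. Since $Y'$ is $\mathcal G_a$-measurable, Eq. (13) shows that the second is $\langle YY'\rangle+O(\epsilon_a(u))$. By causality, $\langle YY'\rangle=\langle Y\,\Pi Y'\rangle\le\|\Pi Y\|_P$. Hence

$$P[u]\le\|\Pi Y\|_P^2+c\,|u|_1\epsilon_a(u).\tag{25}$$

Let $Q=P-z^2C$. Combine Eqs. (24) and (25), eliminate $\|Y_2\|_P$ by Eq. (18), and use $C\ge g^2\Gamma$. Removing the index $a$ by Eqs. (14) and (16) gives

$$Q[u]\le\langle Q[Au]\rangle+c\,|u|_1\epsilon_a(u).\tag{26}$$

With $\|u\|_*=\|e^{-\alpha(t-a)}u\|$, we have $\epsilon_a(u)\le c\|u\|_*$ and $|u|_1\le c\sqrt L\|u\|+c\|u\|_*$. Now iterate Eq. (26). By Lemma 4, $\langle Q[A^ku]\rangle\le c\langle|A^ku|_1^2\rangle\to0$, and the errors are summable. We obtain

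$$Q[u]\le c\,(\sqrt L\|u\|+\|u\|_*)\,\|u\|_*.$$

If $u$ is supported in $[a+\ell,T]$, then $\|u\|_*\le e^{-\alpha\ell}\|u\|$. The claim follows from $\|u\|^2\le C[u]/\sigma^2$. ∎

To finish the proof of the Theorem, put $z_k=\exp[-\lambda(3/2)^k]$. Then $z(b)\le z_0$ by Eq. (23), and $z_{k+1}-z_k^2\ge\lambda z_{k+1}/4$. By Lemma 5, a bound $z(a)\le z_k$ implies $z(a+\ell_k)\le z_{k+1}$, where

$$\alpha\ell_k=\lambda(3/2)^{k+1}+\ln(4c\sqrt L/\lambda).$$

Take the largest $m$ with $\lambda(3/2)^m\le\alpha L/12$. Then $m=O(\ln L)$, and for large $L$

$$\sum_{k<m}\ell_k\le L/4+O(\ln^2L)\le L/2.$$

Consequently $z(a)\le e^{-\alpha L/18}$ at $a=b+L/2$.

Let $o$ be $n$, or $y$ in case (A). Let $Y'$ be $o(b)-\langle o(b)\rangle_h$ multiplied by the sign of ${\rm Cov}(o(T),o(b)|h)$. As in the derivation of Eq. (25),

$$\langle|{\rm Cov}(o(T),o(b)|h)|\rangle=\langle o(T)Y'\rangle\le c\,\big\|\Pi\big(o_a(T)-\langle o_a(T)\rangle_h\big)\big\|_P+ce^{-\gamma L/2}.$$

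The first term on the right is at most $c\,z(a)^{1/2}$, by the chaos bound used for Eq. (24). This proves Eq. (5) for large $L$. For bounded $L$ it follows from the moment bounds. ∎

*Networks of $N$ neurons.—* For saturating synapses no assumption on the solution remains. The finite-time limit needed to see this is of a type known for spin and rate dynamics [21], and we include a short proof.

**Corollary.** *Let $N$ neurons start from $v_R$ and obey Eq. (1), with $h+\eta$ replaced by $s(t)+\sum_jJ_{ij}y_j(t)+\sqrt{2D}\,\xi_i(t)$. Assume that $D>0$, the white noises $\xi_i$ are independent, $s$ is bounded, and $y$ is filtered with $|y|\le1$. Let $J_{ij}=J_0/N+gw_{ij}/\sqrt N$, where the $w_{ij}$ are independent copies of a sub-Gaussian variable with zero mean and unit variance. Then for every $J_0$, every $g>0$, and all $t,t'\ge0$,*

$$\lim_{N\to\infty}\big\langle{\rm Cov}(y_1(t),y_1(t')\,|\,J)^2\big\rangle\le c\,e^{-|t-t'|/\tau_*}.$$

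*Proof.* Run four trials with the same $J$ and independent noises, so that each output $y_j$ has four components. The average in question is then the mean of a bounded functional of neuron 1. Until the last step, constants may depend on the time horizon.

Let $O$ be a bounded functional of one neuron's four paths on $[0,t]$. By the Cameron–Martin formula, its white-noise average is a function of the input in $L^2$ with three bounded derivatives. By Bessel's inequality, the second derivative is also bounded in Hilbert–Schmidt norm.

Let $\bar O(m,q)$ be the average of $O$ for Gaussian input with mean $s+J_0m$ and covariance kernel $g^2q$. Gaussian interpolation gives

$$|\bar O(m,q)-\bar O(m',q')|\le c\,\|m-m'\|_{L^2[0,t]}+c\,\|q-q'\|_{L^2([0,t]^2)}.\tag{27}$$

Hence Picard iteration solves $m(t)=\langle y(t)\rangle$ and $q(t,t')=\langle y(t)y(t')^{\mathsf T}\rangle$ on every finite interval. Starting from zero, each iterate describes an input with a part $h$ common to all trials and parts that are independent between trials. The limit therefore solves Eq. (3), and $\langle h(t)^4\rangle$ is bounded uniformly in time.

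Now delete the outgoing connections of neurons 1 and 2. Let $\mathcal L_J$ be the Girsanov density of the full network relative to this cut network. For two independent draws $J,J'$ of the deleted columns, the bound $|y|\le1$ gives

$$\langle\mathcal L_J\mathcal L_{J'}\rangle\le\Big\langle\exp\Big(c\sum_{k,l\le2}\Big|\sum_iJ_{ik}J'_{il}\Big|\Big)\Big\rangle=1+O(N^{-1/2}).$$

The disorder-averaged path laws of the two networks thus differ by $O(N^{-1/4})$ in total variation.

In the cut network, neurons 1 and 2 are independent given the others. Replacing their incoming weights by Gaussian ones, one at a time, changes the conditional mean of $O$ by $O(N^{-1/2})$. This mean is therefore $\bar O(\hat m,\hat q)+O(N^{-1/2})$, where $\hat m,\hat q$ are the empirical first and second moments of the outputs. Exchangeability and Eq. (27) give, in the full network,

$$\Big\langle\Big(\frac1N\sum_iO_i-\bar O(m,q)\Big)^2\Big\rangle\le cN^{-1/4}+c\,\big\langle\|\hat m-m\|^2+\|\hat q-q\|^2\big\rangle,$$

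with the norms of Eq. (27). Taking for $O$ the outputs and their products, Gronwall's lemma shows that the right side is $O(N^{-1/4})$.

The limit in the Corollary therefore equals $\langle{\rm Cov}(y(t),y(t')|h)^2\rangle$. Since this covariance is at most 1 in modulus, case (A) of the Theorem completes the proof. ∎

*Conclusions.—* In the models considered, the FDR keeps the self-consistent state away from criticality. Approaching the instability would amplify the incoherent part of the input beyond the variance that the neurons can supply. Fluctuations may still become very slow, and we have not tried to optimize $\tau_*$. At fixed neuron, synapse, and noise parameters, however, the single-neuron correlation time cannot diverge at a finite positive coupling while the activity stays bounded. For stationary pulse-coupled LIF networks without external noise, the only further possibility is that the infimum of the spike-train spectrum tends to zero. This supports the crossover picture of Refs. [5–8] without appeal to slow synapses.

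The Theorem concerns trial-to-trial fluctuations of single neurons. It does not exclude bifurcations of the population activity, several coexisting solutions, or an onset of chaos for a frozen noise realization, which need not involve slowing down [11]. Outside the setting of the Corollary we have constrained all admissible solutions but have not proved that one exists; for pulse coupling, self-consistent spectra have been found numerically [13]. The Corollary takes $N\to\infty$ at fixed times.

Two extensions remain open. With an absolute refractory period, a strong periodic input can lock a neuron to every second cycle, so we do not expect Lemma 1 to hold uniformly in the input. Correlated reciprocal connections add a retarded self-interaction to Eq. (1), whose memory would have to be controlled together with the response.
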